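# The relative change stopping rule for the generalized Peaceman–Rachford splitting method: limit laws for nondegenerate polyhedral programs and an example from image deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun and Liu stop their generalized Peaceman–Rachford splitting method when the relative change of one primal block falls below a tolerance $\varepsilon$. In this paper we ask how accurate the returned point is. For polyhedral programs, we treat the method without proximal terms for any total relaxation factor $\rho\in(0,2)$, and with a proximal term in the second block for $\rho=1$. We assume a nonzero, strictly complementary limit, a simple slowest angle $\varphi<\pi/2$, no exact stalls, and a Diophantine condition that holds for rational data whenever the rotation number is irrational. Then the relative error at termination is not $O(\varepsilon)$. Under logarithmic sampling of $\varepsilon$, its ratio to $\varepsilon$ has a limit law with an explicit tail and infinite mean. Averaged over small $\varphi$, this law is asymptotically that of $2Y/(\rho^2(2-\rho)\varphi^3)$, where $Y$ is a universal random variable defined by random lattices. Requiring two consecutive small steps reduces the order to $\varphi^{-2}$, and no fixed number of steps improves this order. We also give an explicit image for which the ratio is unbounded in the deblurring model of Sun and Liu, with their parameter values.

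**Keywords** Peaceman–Rachford splitting method · Convex programming · Stopping criterion · Random lattices · Image deblurring problems

**Mathematics subject classification** 90C25 · 65K05 · 37A17

## 1 Introduction

We consider the separable convex program

$$\min\{\theta_1(x_1)+\theta_2(x_2)\mid A_1x_1+A_2x_2=b,\ x_1\in\mathcal X_1,\ x_2\in\mathcal X_2\},\tag{1}$$

where $\theta_i:\mathbb R^{n_i}\to\mathbb R$ are convex, $\mathcal X_i$ are nonempty closed convex sets, and $A_i\in\mathbb R^{l\times n_i}$ have full column rank. We call (1) polyhedral if the $\theta_i$ and $\mathcal X_i$ are polyhedral, as in linear programming and basis pursuit.

Standard solvers for (1) include the alternating direction method of multipliers (ADMM) [1] and the Peaceman–Rachford splitting method (PRSM) [2,3]. Sun and Liu [4] proposed a generalized PRSM (GPRSM). With $p^k=A_1x_1^{k+1}+A_2x_2^k-b$, it reads

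$$\begin{cases}
x_1^{k+1}=\operatorname{argmin}_{x_1\in\mathcal X_1}\big\{\theta_1(x_1)-(\lambda^k)^\top A_1x_1+\frac\beta2\|A_1x_1+A_2x_2^k-b\|^2+\frac12\|x_1-x_1^k\|_{G_1}^2\big\},\\
\lambda^{k+\frac12}=\lambda^k-r\beta p^k,\\
x_2^{k+1}=\operatorname{argmin}_{x_2\in\mathcal X_2}\big\{\theta_2(x_2)-(\lambda^{k+\frac12})^\top A_2x_2+\frac\beta2\|\alpha p^k+A_2(x_2-x_2^k)\|^2+\frac12\|x_2-x_2^k\|_{G_2}^2\big\},\\
\lambda^{k+1}=\lambda^{k+\frac12}-\beta\big[\alpha p^k+A_2(x_2^{k+1}-x_2^k)\big],
\end{cases}\tag{2}$$

where $\beta>0$ and $G_1,G_2\succeq0$. The iterates depend on $r$ and $\alpha$ only through $\rho=r+\alpha\in(0,2)$; see (5). For $G_1=G_2=0$ they are those of the generalized ADMM [5].

Lemma 3.1 of [4] shows that an iterate is a solution if both primal blocks and the multiplier are stationary. The experiments in [4], which use $\rho=1.99$, test only one of these three quantities. They stop at the first index $k=k(\varepsilon)$ with

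$$\|x_2^k-x_2^{k-1}\|\le\varepsilon\|x_2^{k-1}\|.\tag{3}$$

Rules of this kind are also used in compressed sensing [6]. If $x_2^k\to x_2^*\ne0$, it is natural to ask about the size of

$$R(\varepsilon)=\frac{\|x_2^{k(\varepsilon)}-x_2^*\|}{\varepsilon\|x_2^*\|},\tag{4}$$

the relative error at termination measured in units of the tolerance.

The usual guarantees involve both the primal and the dual residual [7], and so do recent error bounds for splitting methods [8,9]. They do not apply to (3). Wohlberg [10] cautions that a relative tolerance should not be read as a bound on the relative error. The local dynamics are well understood. On nondegenerate polyhedral problems, the ADMM eventually becomes linear and spirals towards its limit at a rate determined by principal angles [11–15]. These works describe the trajectory, whereas (4) depends on the first time that one step happens to be short. To our knowledge, the behavior of (4) has not been determined before.

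Our first three results concern polyhedral problems with $G_1=0$, and with $G_2=0$ or $\rho=1$. We assume that the limit is strictly complementary with $x_2^*\neq0$, that the slowest angle $\varphi$ of the run is simple and less than $\pi/2$, and that $x_2^k\ne x_2^{k-1}$ for all $k$.

(I) If the rotation number of the spiral is irrational, then $R(\varepsilon)$ grows at least like $\log(1/\varepsilon)$ along a sequence of tolerances. Under a Diophantine condition, which is then automatic for rational data, $R(\varepsilon)$ has a limit law under logarithmic sampling of $\varepsilon$. This law depends only on $\rho$ and $\varphi$, and we compute its tail (Theorem 3.1).

(II) For $\varphi$ uniformly distributed in a shrinking interval $(0,\varphi_0)$, this law has scale $2/(\rho^2(2-\rho)\varphi^3)$ and a universal limiting shape (Theorem 3.2).

(III) A test that includes the multiplier certifies the error up to a factor $O(\varphi^{-1})$. If (3) is required at $m\ge2$ consecutive steps, the factor has exact order $\varphi^{-2}$ for each fixed $m$ (Theorems 3.3 and 3.4). Testing both primal blocks also gives a bounded factor when $\rho\ne1$, but does not help when $\rho=1$.

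(IV) For the box-constrained deblurring model of [4], with the parameter values used there, $R(\varepsilon)$ is unbounded for an explicit striped image (Theorem 4.1).

In the sense of (II), rule (3) typically cubes the local condition number $1/\varphi$. The reason is that $x_2^k$ swings back and forth along a line, and its steps are shortest at the turning points, where its error is largest.

We borrow two ideas from number theory. One is the description of hitting probabilities by random lattices, as developed by Marklof and Strömbergsson [16,17]. The other is the use of Baker's theorem to bound linear recurrences from below [18].

The paper proceeds as follows. Sect. 2 derives the local form of the iteration and states the results that we cite. Sect. 3 analyzes the stopping rule. Sect. 4 treats the deblurring example, and Sect. 5 concludes.

## 2 Preliminaries

In this section, we reduce the GPRSM on a polyhedral problem to a three-term recurrence. For $G_2=0$ this is a form of the known principal angle analysis [13,14]. We include a proof because we need the behavior of each block separately.

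Let $f_i$ be the sum of $\theta_i$ and the indicator function of $\mathcal X_i$. For $G_1=0$, the optimality conditions of (2) give

$$\begin{aligned}
&A_1^\top(\lambda^k-\beta p^k)\in\partial f_1(x_1^{k+1}),\qquad A_2^\top\lambda^{k+1}-G_2(x_2^{k+1}-x_2^k)\in\partial f_2(x_2^{k+1}),\\
&\lambda^{k+1}=\lambda^k-\rho\beta p^k-\beta A_2(x_2^{k+1}-x_2^k).
\end{aligned}\tag{5}$$

**Assumption 2.1**

(i) Problem (1) is polyhedral.

(ii) $0<\rho<2$, $G_1=0$, and either $G_2=0$ or $\rho=1$.

(iii) The iterates converge to a KKT point $(x_1^*,x_2^*,\lambda^*)$ that is strictly complementary, that is, $A_i^\top\lambda^*\in\operatorname{ri}\partial f_i(x_i^*)$ for $i=1,2$.

When a KKT point exists, convergence follows from [5] for $G_2=0$ and from [4, Theorem 3.2] for $G_2\succ0$.

Set $V_i=(\partial f_i(x_i^*)-A_i^\top\lambda^*)^\perp$. Let $P$ be the orthogonal projector onto $(A_1V_1)^\perp$, let $\Pi=I-P$, and put $S=A_2^\top A_2+G_2/\beta\succ0$. Define $K:V_2\to V_2$ by

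$$u^\top SKu'=(A_2u)^\top PA_2u',\qquad\forall u,u'\in V_2.$$

Then $K$ is self-adjoint for the inner product given by $S$, and its eigenvalues lie in $[0,1]$. We write them as $\sin^2\varphi_j$ with $\varphi_j\in[0,\pi/2]$. For $G_2=0$, the $\varphi_j$ are the principal angles of $A_2V_2$ relative to $A_1V_1$.

We use the notation

$$e^k=x_2^k-x_2^*,\qquad v^k=A_2e^k,\qquad \ell^k=(\lambda^k-\lambda^*)/\beta.$$

For any sequence, $Dz^k=z^{k+1}-z^k$ and $\Delta z^k=z^k-z^{k-1}$.

**Lemma 2.1** *Under Assumption 2.1, for all large $k$ we have $e^k\in V_2$ and*

$$\rho^2Ke^{k-1}=\big(I-\rho(2-\rho)K\big)\Delta e^{k-1}-\Delta e^k.\tag{6}$$

*Proof* Near $x_i^*$, the polyhedral function $f_i$ equals $f_i(x_i^*)$ plus the support function of $C_i=\partial f_i(x_i^*)$ evaluated at $x-x_i^*$. So for such $x$, the relation $g\in\partial f_i(x)$ means that $g\in C_i$ and that $x-x_i^*$ is normal to $C_i$ at $g$. If $g$ is also close to $A_i^\top\lambda^*$, then $g\in\operatorname{ri}C_i$. Hence $x-x_i^*\in V_i$ and $g-A_i^\top\lambda^*\perp V_i$.

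Applying this to (5), for large $k$ we get $x_i^k-x_i^*\in V_i$ and

$$\Pi p^k=\Pi\ell^k,\qquad Pp^k=Pv^k,\qquad (A_2u)^\top\ell^{k+1}=u^\top G_2De^k/\beta\quad\forall u\in V_2.\tag{7}$$

The multiplier update is $D\ell^k=-\rho p^k-Dv^k$. By (7), it splits into

$$DP\ell^k=-(D+\rho)Pv^k,\qquad (D+\rho)\Pi\ell^k=-D\Pi v^k.\tag{8}$$

Therefore

$$D(D+\rho)\ell^k=-D^2v^k-\rho(2D+\rho)Pv^k.$$

For $u\in V_2$ we also have $(A_2u)^\top(D+\rho)\ell^k=u^\top G_2De^k/\beta$. Indeed, this is (7) if $\rho=1$, and both sides vanish if $G_2=0$. Applying $D$ and combining the two identities, we obtain

$$D^2e^k+\rho(2D+\rho)Ke^k=0.\tag{9}$$

Rearranging (9) at the index $k-2$ gives (6). □

We call an angle $\varphi_j$ *present* if the component of $e^k$ in its eigenspace is not eventually zero. The angle $0$ is never present, because by (9) its component is affine in $k$ and tends to zero. We exclude runs in which $x_2^k$ is eventually constant, and call the smallest present angle $\varphi$ the *slowest angle*. It is *simple* if $\sin^2\varphi$ is a simple eigenvalue of $K$.

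**Definition 2.1** A sequence $x^k\to x^*\neq0$ *oscillates along a line with factor $\zeta$* if

$$x^k-x^*=\operatorname{Re}(a\zeta^k)\,u+O(q^k),$$

where $u\ne0$ is a real vector, $a\in\mathbb C\setminus\{0\}$, $\operatorname{Im}\zeta>0$ and $0<q<|\zeta|<1$.

**Lemma 2.2** *Let Assumption 2.1 hold with $x_2^*\ne0$, and let the slowest angle $\varphi$ be simple and less than $\pi/2$. Then $\{x_2^k\}$ oscillates along a line with factor*

$$\zeta=1+i\rho\sin\varphi\,e^{i\varphi},\qquad|\zeta|^2=1-\rho(2-\rho)\sin^2\varphi.\tag{10}$$

*If $\rho=1$, the same holds for the stacked sequence $\{(x_1^k,x_2^k)\}$.*

*Proof* On the eigenspace of $\varphi_j$, the characteristic roots of (9) are $1-\rho\sin^2\varphi_j\pm i\rho\sin\varphi_j\cos\varphi_j$. Their modulus is strictly decreasing in $\varphi_j$, which proves the first assertion.

If $\rho=1$, then (7) and (8) give

$$A_1(x_1^{k+1}-x_1^*)=\Pi(\ell^k-v^k)=-\Pi(2v^k-v^{k-1}).$$

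In this case $2\zeta-1=\zeta^2/\cos^2\varphi$, so the right side equals $-\operatorname{Re}(a\zeta^{k+1})\Pi A_2u/\cos^2\varphi+O(q^k)$. The second assertion follows because $A_1$ has full column rank. □

*Remark 2.1* Every $\varphi\in(0,\pi/2)$ occurs: take $\theta_i=0$, the constraint $x_2-x_1=0$, and two lines $\mathcal X_i\subset\mathbb R^2$ that cross at a nonzero point with angle $\varphi$.

Moreover, suppose that $G_2=0$, $\rho\ne1$, and the KKT point in Assumption 2.1 is unique. Then all angles are present for every $x_2^0$ and almost every $\lambda^0$. To see this, put $z^k=\lambda^k/\beta+A_2x_2^k$. Let $J_i$ be the proximal map of the function that equals $f_i(x)/\beta$ at $A_ix$ and $+\infty$ off the range of $A_i$. By (5),

$$A_1x_1^{k+1}=J_1(z^k-2A_2x_2^k+b),\qquad z^{k+1}=z^k-\rho p^k,\qquad A_2x_2^{k+1}=J_2(z^{k+1}).$$

Each $J_i$ is piecewise affine, and its linear parts are orthogonal projectors $\Pi_i$. So the linear parts of $z^k\mapsto z^{k+1}$ are $I-\rho\Pi_1$ for $k=0$, and $(1-\frac\rho2)I+\frac\rho2(I-2\Pi_1)(I-2\Pi_2)$ for $k\ge1$. They are invertible, so preimages of hyperplanes are null sets. Finally, for large $k$ the coefficient of an eigenvector $u$ in $e^k$ is proportional to $(A_2u)^\top(z^k-z^*)$ by (7), where $z^*=\lim z^k$.

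We close with three known results. Let $\mathcal L=\mathrm{SL}_2(\mathbb Z)\backslash\mathrm{SL}_2(\mathbb R)$ be the space of planar lattices of covolume one, with its invariant probability measure $d\Lambda$. Set

$$\Lambda(\gamma,\nu)=\{(\gamma j,\ (n-j\nu)/\gamma)\mid j,n\in\mathbb Z\}\in\mathcal L.$$

The curve $\nu\mapsto\Lambda(\gamma,\nu)$ is a closed horocycle of length $\gamma^{-2}$.

**Lemma 2.3**

(1) (Baker's theorem [19]) *For nonzero algebraic numbers $z_1,z_2$, there is a constant $C$ such that $|z_1z_2^k-1|\ge k^{-C}$ for every integer $k\ge2$ with $z_1z_2^k\neq1$.*

(2) (Siegel [20]) *For every Borel function $g\ge0$ on $\mathbb R^2$, we have $\int_{\mathcal L}\sum_{v\in\Lambda\setminus\{0\}}g(v)\,d\Lambda=\int_{\mathbb R^2}g$.*

(3) (Strömbergsson [21]) *For every bounded continuous function $g$ on $\mathcal L$,*

$$\frac1{|I|}\int_Ig(\Lambda(\gamma,\nu))\,d\nu\to\int_{\mathcal L}g\,d\Lambda\qquad(\gamma\to0),$$

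*uniformly over intervals $I$ with $\gamma^{3/4}\le|I|\le1$.*

## 3 Stopping rule and error at termination

In this section, we first state the rule in a slightly more general form. We then analyze the one-step rule and compare it with other tests.

**Algorithm 1** The GPRSM with an $m$-step relative change rule

> **Input** the parameters of (2), a starting point, $\varepsilon>0$ and an integer $m\ge1$. Set $k=0$.
> **while** (3) has not held at each of the last $m$ indices, **do**
> (1) Compute $(x_1^{k+1},x_2^{k+1},\lambda^{k+1})$ by (2).
> (2) Set $k=k+1$.
> **end while**
> **Output** $x_2^k$.

We denote the final index by $k_m(\varepsilon)$ and the corresponding ratio (4) by $R_m(\varepsilon)$, and omit the subscript when $m=1$. These definitions make sense for any convergent sequence $\{x^k\}$ with a nonzero limit, and for any fixed norm.

A *stall* is an index with $x^k=x^{k-1}$. If the first stall occurs at a point other than $x^*$, then $R(\varepsilon)$ is a constant multiple of $1/\varepsilon$ for small $\varepsilon$. We set this trivial failure aside. So let $\{x^k\}$ oscillate along a line and have no stalls. Then $k_m(\varepsilon)\to\infty$ as $\varepsilon\to0$.

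Write $\zeta=e^{-\gamma+i\pi\nu}$ with $\gamma>0$ and $0<\nu<1$. We call $\nu$ the *rotation number*. Define $d>0$ and $\psi_k=\psi_0+k\nu$ by

$$W_k:=a(1-\zeta^{-1})\zeta^k\frac{\|u\|}{\|x^*\|}=i\,d\,e^{-\gamma k+i\pi\psi_k}.$$

Put $h=\zeta/(\zeta-1)$, $c_0=|\operatorname{Im}h|>0$ and $c_1=|\operatorname{Re}h|$. For the factor (10), these constants are

$$c_0=\frac{\cot\varphi}{\rho},\qquad c_1=\Big|1-\frac1\rho\Big|,\qquad\gamma=-\frac12\log\big(1-\rho(2-\rho)\sin^2\varphi\big).\tag{11}$$

By Definition 2.1, there is $\delta\in(0,1)$ such that

$$\sigma_k:=\frac{\|x^k-x^{k-1}\|}{\|x^{k-1}\|\,|W_k|}=|\sin\pi\psi_k|+O(\delta^k),\qquad\frac{\|x^k-x^*\|}{\|x^*\|}=|\operatorname{Re}(hW_k)|+O(\delta^k|W_k|).\tag{12}$$

Here $\sigma_k=\infty$ if $x^{k-1}=0$. For every complex number $W$,

$$\big||\operatorname{Re}(hW)|-c_0|W|\big|\le(c_0+c_1)|\operatorname{Re}W|.\tag{13}$$

Hence, with $Z_m(\varepsilon)=|W_{k_m(\varepsilon)}|/\varepsilon$,

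$$|R_m(\varepsilon)-c_0Z_m(\varepsilon)|\le c_0+c_1+o(1)Z_m(\varepsilon)\qquad(\varepsilon\to0).\tag{14}$$

Let $\|\cdot\|_{\mathbb Z}$ be the distance to the nearest integer. Our Diophantine condition is that, for some $C>0$,

$$\|k\nu\|_{\mathbb Z}\ge k^{-C}\quad\text{and}\quad\|\psi_k\|_{\mathbb Z}\ge k^{-C}\qquad\text{for all large }k.\tag{D}$$

*Remark 3.1* By the Borel–Cantelli lemma, (D) holds for almost every $(\nu,\psi_0)$. It also holds in Lemma 2.2 whenever the data, parameters and starting point are rational and $\nu$ is irrational. In that case the iterates and the subspaces $V_i$ are rational, so $\Delta x_2^k$ is eventually a rational linear recurrent sequence. Its characteristic roots and their coefficients are algebraic. Thus $e^{2\pi i\nu}=\zeta/\bar\zeta$ and $e^{2\pi i\psi_0}=-W_0/\overline{W_0}$ are algebraic. Since $\psi_k\in\mathbb Z$ for at most one $k$, Lemma 2.3(1) gives (D).

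For fixed $\rho$, the rotation number is irrational for all but countably many $\varphi$. Also, (D) and (12) allow only finitely many stalls, so stalls can be avoided by starting the test later.

**Lemma 3.1** *Let $\{x^k\}$ oscillate along a line, have no stalls and satisfy (D). Then there is $C'$ such that, for all small $t>0$ and all $N$,*

$$\#\{1\le k\le N\mid\sigma_k\le t\}\le C'Nt^{1/C}.$$

*Proof* Since $|\sin\pi\psi|\ge2\|\psi\|_{\mathbb Z}$, (12) and (D) give $\sigma_k\ge\|\psi_k\|_{\mathbb Z}\ge k^{-C}$ for large $k$. The remaining $\sigma_k$ are positive. So for small $t$, every counted index satisfies $\|\psi_k\|_{\mathbb Z}\le t$ and $k\ge t^{-1/C}$.

By (D), $\nu$ is irrational and $\|j\nu\|_{\mathbb Z}\ge c'j^{-C}$ for all $j\ge1$ and some $c'>0$. Two counted indices $k<k'$ satisfy $\|(k'-k)\nu\|_{\mathbb Z}\le2t$, and so $k'-k\ge(c'/2t)^{1/C}$. The bound follows. □

We now define the limit law. Let $(\psi,s)$ be uniformly distributed on $(\mathbb R/\mathbb Z)\times[0,1)$, and let $J$ be the largest integer $j\ge-1$ with

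$$|\sin\pi(\psi-j\nu)|\le e^{-\gamma(j+s)}.\tag{15}$$

Inequality (15) always holds for $j=-1$, and it has probability at most $e^{-\gamma j}$ for $j\ge0$. So $J$ is almost surely finite. Set

$$Z_\zeta=e^{\gamma(J+s)},\qquad R_\zeta=Z_\zeta\,\big|\operatorname{Re}\big(ihe^{i\pi(\psi-J\nu)}\big)\big|.$$

Their laws depend only on $\zeta$. By (13),

$$|R_\zeta-c_0Z_\zeta|\le c_0+c_1.\tag{16}$$

**Theorem 3.1** *Let $\{x^k\}$ oscillate along a line with factor $\zeta$ and have no stalls.*

(1) *If $\nu$ is irrational, then*

$$\limsup_{\varepsilon\to0}\frac{R(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{c_0}{4\pi\gamma}.$$

(2) *Suppose that (D) holds, and let $\log(1/\varepsilon)$ be uniformly distributed on $[0,L]$. As $L\to\infty$, $R(\varepsilon)$ converges in distribution to $R_\zeta$. Moreover,*

$$\mathbb P(R_\zeta>T)\sim\frac{2c_0}{\pi\gamma T}\qquad(T\to\infty),\tag{17}$$

*so $R_\zeta$ has infinite mean.*

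*Proof* (1) By Dirichlet's theorem, there are reduced fractions $n/Q$ with arbitrarily large $Q$ and $|\nu-n/Q|<Q^{-2}$. Modulo one, the points $\psi_Q,\dots,\psi_{2Q-1}$ lie within $1/Q$ of $Q$ equally spaced points, one for each. So $\|\psi_k\|_{\mathbb Z}\le3/(2Q)$ for some $k\in[Q,2Q)$. By (12), $\sigma_k\le2\pi/Q$ when $Q$ is large.

Take $\varepsilon=2\pi|W_k|/Q$. Then $k(\varepsilon)\le k$, and hence $Z_1(\varepsilon)\ge Q/(2\pi)$. Also $\log(1/\varepsilon)\le(2\gamma+o(1))Q$. The assertion follows from (14).

(2) Write $\varepsilon=d\,e^{-\gamma(n+s)}$ with $n\in\mathbb Z$ and $s\in[0,1)$. Up to an event of vanishing probability, $n$ is uniform on $\{1,\dots,N\}$ with $N\to\infty$, and $s$ is uniform and independent of $n$. By Weyl's equidistribution theorem, $(\psi_n\bmod1,s)$ converges in distribution to $(\psi,s)$. The index $n-j$ passes the test exactly when

$$\sigma_{n-j}\le e^{-\gamma(j+s)}.\tag{18}$$

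Fix a large integer $M$. By Lemma 3.1, the probability that (18) holds for some $j$ with $M<j<n$ is at most $C'\sum_{j>M}e^{-\gamma j/C}$, uniformly in $N$. Likewise, $\mathbb P(J>M)\le\sum_{j>M}e^{-\gamma j}$.

Define $J^{(M)}$ and $R^{(M)}$ like $J$ and $R_\zeta$, but with $j$ restricted to $-1\le j\le M$. Let $E$ be the closed null set on which (15) is an equality for one of these $j$. Off $E$, the function $J^{(M)}$ is locally constant and $R^{(M)}$ is continuous.

Take an open set $U$ whose closure is a compact subset of the complement of $E$. For large $n$ with $(\psi_n,s)\in U$, (12) shows that (18) is equivalent to (15) with $\psi=\psi_n$, for all $-1\le j\le M$. Unless (18) holds for some $j>M$, it follows that

$$k(\varepsilon)=n-J^{(M)}(\psi_n,s),\qquad R(\varepsilon)=R^{(M)}(\psi_n,s)+o(1).$$

Let $N\to\infty$, then let the measure of $U$ tend to one, and finally let $M\to\infty$. This proves convergence in distribution.

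It remains to prove (17). For $T\ge1$, we have $Z_\zeta>T$ exactly when (15) holds for some $j$ with $\gamma(j+s)>\log T$. For fixed $s$, (15) describes an arc centered at $j\nu$, of length $\frac2\pi\arcsin e^{-\gamma(j+s)}$. Summing over $j$ and integrating over $s$ gives

$$\mathbb P(Z_\zeta>T)\le\frac2{\pi\gamma}\int_{\log T}^\infty\arcsin(e^{-u})\,du\sim\frac2{\pi\gamma T}.$$

Since $\nu$ is irrational, the first $M$ of these arcs are disjoint when $T$ is large. Then

$$\mathbb P(Z_\zeta>T)\ge(1-e^{-\gamma M})\frac2{\pi\gamma T}.$$

As $M$ is arbitrary, $\mathbb P(Z_\zeta>T)\sim2/(\pi\gamma T)$, and (17) follows from (16). □

By (11), the constant in (17) has order $\varphi^{-3}$ for the runs of Lemma 2.2. The next theorem shows that this is also the typical size of $R_\zeta$.

For a Borel set $\Omega\subset\mathbb R^2$ of finite area $|\Omega|$, let $H(\Lambda,\Omega)$ be the area of its image in $\mathbb R^2/\Lambda$. This is the probability that a random translate of $\Lambda$ meets $\Omega$. For $t>0$, define

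$$\Omega_t=\Big\{(u,v)\ \Big|\ u>0,\ |v|\le\frac{e^{-u}}{\pi t}\Big\},\qquad\Phi(t)=\int_{\mathcal L}H(\Lambda,\Omega_t)\,d\Lambda.$$

**Theorem 3.2** *Fix $\rho\in(0,2)$. Let $\varphi$ be uniformly distributed on $(0,\varphi_0)$, independently of $(\psi,s)$, and let $\zeta$ be given by (10). As $\varphi_0\to0$,*

$$\tfrac12\rho^2(2-\rho)\,\varphi^3R_\zeta$$

*converges in distribution to a positive random variable $Y$ with $\mathbb P(Y>t)=\Phi(t)$. The law of $Y$ does not depend on $\rho$, and*

$$\frac2{2+\pi t}\le\Phi(t)\le\frac2{\pi t}.\tag{19}$$

*In particular, $Y$ has a median in $[2/\pi,4/\pi]$.*

*Proof* The proof has three steps.

Step (I): properties of $H$ and $\Phi$. For $g\in\mathrm{SL}_2(\mathbb R)$ acting on row vectors,

$$|H(\Lambda,\Omega)-H(\Lambda,\Omega')|\le|\Omega\,\triangle\,\Omega'|,\qquad H(\Lambda g,\Omega)=H(\Lambda,\Omega g^{-1}).\tag{20}$$

Thus $\Phi$ is continuous, and $H(\Lambda g,\Omega_t)\to H(\Lambda,\Omega_t)$ as $g\to I$, uniformly in $\Lambda$.

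For (19) we use the second moment argument of Athreya [22]. Let $\mathcal N$ be the number of points of $\Omega_t$ that lie in a random translate of a random lattice. Then $\mathbb E\mathcal N=|\Omega_t|=2/(\pi t)$. By Lemma 2.3(2),

$$\mathbb E\mathcal N^2=\int_{\mathcal L}\sum_{v\in\Lambda}|\Omega_t\cap(\Omega_t+v)|\,d\Lambda=|\Omega_t|+|\Omega_t|^2.$$

Now (19) follows from $(\mathbb E\mathcal N)^2/\mathbb E\mathcal N^2\le\mathbb P(\mathcal N>0)\le\mathbb E\mathcal N$. In particular, the nonincreasing function $\Phi$ goes from $1$ to $0$, so $Y$ exists.

Step (II): reduction to a lattice. Fix $t>0$, let $\gamma<t$, and put $T=t/\gamma$. Representing $\psi$ in $[0,1)$, the point $(\gamma s,\psi/\gamma)$ is uniform on a fundamental domain of $\Lambda(\gamma,\nu)$. By (15), $Z_\zeta>T$ exactly when the translate of $\Lambda(\gamma,\nu)$ by this point meets

$$\Big\{(u,v)\ \Big|\ u>\log T,\ |v|\le\frac{\arcsin e^{-u}}{\pi\gamma}\Big\}.$$

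Translating this set by $(-\log T,0)$ does not change $H$. The translated set contains $\Omega_t$ and exceeds it in area by $O(\gamma^2)$. So by (20),

$$\mathbb P(\gamma Z_\zeta>t\mid\varphi)=H(\Lambda(\gamma,\nu),\Omega_t)+O(\gamma^2).\tag{21}$$

Step (III): averaging over $\varphi$. By (10), as $\varphi\to0$,

$$\gamma(\varphi)=\tfrac12\rho(2-\rho)\varphi^2(1+O(\varphi^2)),\qquad\nu'(\varphi)=\rho/\pi+O(\varphi^2).\tag{22}$$

Fix a small $\eta>0$. Divide $(0,\varphi_0)$ into the intervals $I_n$ with endpoints $\varphi_0(1+\eta)^{-n-1}$ and $\varphi_0(1+\eta)^{-n}$, for $n\ge0$. Let $\gamma_n$ be the value of $\gamma$ at the right endpoint of $I_n$.

The interval $\nu(I_n)$ has length of order $\eta\gamma_n^{1/2}$. When $\varphi_0$ is small, this exceeds $\gamma_n^{3/4}$ for every $n$. By Lemma 2.3(3) and (22), the average of $H(\Lambda(\gamma_n,\nu(\varphi)),\Omega_t)$ over $\varphi\in I_n$ therefore tends to $\Phi(t)$ as $\varphi_0\to0$, uniformly in $n$.

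On $I_n$ we have $\gamma/\gamma_n=1+O(\eta+\varphi_0^2)$ and

$$\Lambda(\gamma,\nu)=\Lambda(\gamma_n,\nu)\operatorname{diag}(\gamma/\gamma_n,\gamma_n/\gamma).$$

By Step (I), replacing $\gamma_n$ by $\gamma$ changes these averages by an amount that tends to zero with $\eta$ and $\varphi_0$. Letting $\varphi_0\to0$ and then $\eta\to0$ in (21), we find that $\gamma Z_\zeta$ converges in distribution to $Y$.

Finally, (11), (16) and (22) give

$$\tfrac12\rho^2(2-\rho)\varphi^3R_\zeta=(1+O(\varphi^2))\gamma Z_\zeta+O(\varphi^2).$$

This completes the proof. □

We next show which tests do certify the error. The following bounds need neither simplicity nor (D).

**Theorem 3.3** *Let Assumption 2.1 hold, and let $\varphi$ be the slowest angle. For all large $k$,*

$$\|e^{k-1}\|_S\le\frac{\|\Delta\lambda^k/\beta+A_2\Delta x_2^k\|}{\rho\sin\varphi},\qquad\|e^{k-1}\|_S\le\frac{\|\Delta x_2^k\|_S+\|\Delta x_2^{k-1}\|_S}{\rho^2\sin^2\varphi}.\tag{23}$$

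*If $\rho\ne1$, so that $G_2=0$, then also*

$$\|e^{k-1}\|_S\le\frac{2\big(\|A_1\Delta x_1^k\|+\|A_2\Delta x_2^k\|\big)}{|\rho-1|\,\rho^2\sin^2\varphi}.\tag{24}$$

*Proof* For large $k$, the vector $e^k$ lies in the sum of the eigenspaces of the present angles. Hence $\|Pv^k\|\ge\sin\varphi\,\|e^k\|_S$ and $\|Ke^k\|_S\ge\sin^2\varphi\,\|e^k\|_S$.

By (8), $\rho Pv^{k-1}=-P(\Delta\ell^k+\Delta v^k)$, which gives the first bound in (23). The second follows from (6), because the eigenvalues of $I-\rho(2-\rho)K$ lie in $[0,1]$.

Now let $G_2=0$, and let $P_2$ be the orthogonal projector onto $A_2V_2$. By (7), $P_2\ell^k=0$. Applying $P_2$ to the multiplier update gives

$$(1-\rho)v^{k-1}=\rho P_2A_1(x_1^k-x_1^*)+v^k.$$

Taking differences, we get $|\rho-1|\,\|\Delta v^{k-1}\|\le\rho\|A_1\Delta x_1^k\|+\|\Delta v^k\|$. Substituting this into the second bound in (23) proves (24). □

So, near a strictly complementary limit, the multiplier condition in [4, Lemma 3.1] is not needed to certify $x_2$ when $G_1=G_2=0$ and $\rho\neq1$. For $\rho=1$, testing both primal blocks brings no gain: under the hypotheses of Lemma 2.2, Theorem 3.1 applies to the stacked sequence with the same $\zeta$.

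**Theorem 3.4** *Let the hypotheses of Lemma 2.2 hold, let $\{x_2^k\}$ have no stalls, and fix $m\ge2$. Then*

$$\frac{1-o(1)}{m\rho^2\varphi^2}\le\liminf_{\varepsilon\to0}R_m(\varepsilon)\le\limsup_{\varepsilon\to0}R_m(\varepsilon)\le1+\frac2{\rho^2\sin^2\varphi},$$

*where the term $o(1)$ depends only on $\rho$, $m$ and $\varphi$, and tends to zero as $\varphi\to0$.*

*Proof* The slowest component of (6) reads

$$\rho^2\sin^2\varphi\,\operatorname{Re}(hW_{k-1})=|\zeta|^2\operatorname{Re}W_{k-1}-\operatorname{Re}W_k,$$

and $hW_k=hW_{k-1}+W_k$. At $k=k_m(\varepsilon)$, both $k$ and $k-1$ pass the test. So (12) gives

$$R_m(\varepsilon)\le1+\frac{2}{\rho^2\sin^2\varphi}+o(1)Z_m(\varepsilon)\qquad(\varepsilon\to0).$$

Together with (14), this shows that $Z_m(\varepsilon)$ is bounded, and the upper bound follows.

For the lower bound, let $n$ be the least integer with $m\pi\nu\,d\,e^{-\gamma(n-m)}\le\varepsilon$. There is $k\in[n,n+\lceil1/\nu\rceil]$ with $\|\psi_k\|_{\mathbb Z}\le\nu/2$. For small $\varepsilon$ and $0\le j<m$, (12) gives $\sigma_{k-j}\le m\pi\nu$. So the indices $k-m+1,\dots,k$ all pass the test. Thus $k_m(\varepsilon)\le k$, and the minimality of $n$ yields

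$$Z_m(\varepsilon)\ge\frac{e^{-\gamma(m+1+\lceil1/\nu\rceil)}}{m\pi\nu}.$$

By (22), the right side is $(1-o(1))/(m\rho\varphi)$ as $\varphi\to0$. The lower bound follows from (11) and (14). □

For example, take $\varphi=0.1$. The scale $2/(\rho^2(2-\rho)\varphi^3)$ of the one-step rule is $2000$ for $\rho=1$ and about $5\times10^4$ for $\rho=1.99$. For $\rho=1.99$, the two-step rule has $\limsup R_2(\varepsilon)<52$.

## 4 Application to image deblurring

In this section, we show that the ratio (4) is also unbounded for the test problem of [4], which is not polyhedral:

$$\min\Big\{\tfrac12\|Ay-c\|^2+\tfrac{\mu^2}2\|Bx\|^2\ \Big|\ x-y=0,\ 0\le x\le255\Big\}.\tag{25}$$

Here $x_1=y$ and $x_2=x$ are periodic $256\times256$ images, and $A$ is the $3\times3$ average blur. We take $B$ to be the periodic forward difference gradient, so $\|B^\top B\|=8$. As in [4], we use $x^0=c$ and

$$\mu=0.16,\quad\beta=0.1,\quad\alpha=1.1,\quad r=0.89,\quad G_1=0,\quad G_2=\mu^2(\tau I-B^\top B),\quad\tau=8.08.$$

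We set $\lambda^0=0$ and apply scheme (2). The specialization printed in [4, (31)] omits $\alpha$ from its last line; we use the scheme whose convergence is proved there.

**Theorem 4.1** *With these choices, let $c$ equal $0$ on odd columns and $120$ on even columns. Then $\{x^k\}$ oscillates along a line and satisfies (D), and*

$$\limsup_{\varepsilon\to0}\frac{R(\varepsilon)}{\log(1/\varepsilon)}>0.$$

*If the test is started after the last stall, should there be one, then the conclusion of Theorem 3.1(2) holds with $2c_0/(\pi\gamma)\approx1.39$.*

*Proof* The iteration preserves images that take one value on all odd columns and one value on all even columns. We represent such an image by these two values. Then

$$A=\frac13\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad B^\top B=\begin{pmatrix}2&-2\\-2&2\end{pmatrix}.$$

At $x^*=(450000/3413,\,0)$, the gradient of $\frac12\|Ax-c\|^2+\frac{\mu^2}2\|Bx\|^2$ is $(0,\,40440/3413)$. This function is strictly convex, so $x^*$ is its unique minimizer over the box. By [4, Theorem 3.2], the iterates converge to the corresponding KKT point.

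We first show that $\xi^k$, the first coordinate of $x^k-x^*$, is never zero. Apart from factors $2$, $3$ and $5$, an iteration divides only by

$$\beta+1=\tfrac{11}{10},\qquad\beta+\tfrac19=\tfrac{19}{90},\qquad\beta+\mu^2\tau=\tfrac{9589}{31250}.$$

Projection onto the box creates no new denominators. So all iterates are rational, and the prime $3413$ divides none of their denominators. Hence $\xi^k\neq0$.

By (5), the vector $\lambda^{k+1}-\mu^2B^\top Bx^{k+1}-G_2(x^{k+1}-x^k)$ is normal to the box at $x^{k+1}$. It converges to $(0,-40440/3413)$. So for large $k$ the second coordinate of $x^k$ is $0$, and the first lies in $(0,255)$.

Let $\ell_\pm^k$ be the sum and the difference of the two coordinates of $(\lambda^k-\lambda^*)/\beta$. The first subproblem gives

$$p^k=(A^\top A+\beta I)^{-1}\big(A^\top A(x^k-x^*)+\lambda^k-\lambda^*\big).$$

Therefore, for large $k$, (5) becomes

$$\ell_\pm^{k+1}+\xi^{k+1}=m_\pm\ell_\pm^k+n_\pm\xi^k,\qquad\ell_+^{k+1}+\ell_-^{k+1}=g_1\xi^{k+1}-g_0\xi^k,$$

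where

$$m_+=\tfrac{901}{1100},\quad m_-=\tfrac{109}{1900},\quad n_\pm=\tfrac1{100}-m_\pm,\quad g_1=\tfrac{2\mu^2\tau}{\beta}=4.13696,\quad g_0=\tfrac{2\mu^2(\tau-2)}{\beta}=3.11296.$$

Up to a constant factor, the characteristic polynomial of this system is

$$\begin{aligned}\chi(z)&=(g_1z-g_0)(z-m_+)(z-m_-)+z\big[(z-n_+)(z-m_-)+(z-n_-)(z-m_+)\big]\\&=6.13696\,z^3-6.75883\ldots z^2+2.83756\ldots z-0.14627\ldots.\end{aligned}$$

Its derivative has negative discriminant, and $\chi(0)<0<\chi(0.1)$. So it has one real root $\zeta_0\in(0,0.1)$ and two nonreal roots $\zeta,\bar\zeta$. The product of the roots exceeds $0.023$, which gives $|\zeta|^2>0.23$ and hence $|\zeta|>\zeta_0$. Numerically, $\zeta\approx0.5209+0.3592i$.

Modulo $13$ we have $(g_1,g_0,m_+,m_-,n_+,n_-)\equiv(9,6,7,9,9,7)$, and so

$$\chi(z)\equiv11(z^3-6).$$

The cubes modulo $13$ are $0,1,5,8,12$. Thus $\chi$ is irreducible over $\mathbb Q$. Since it has exactly one real root, its Galois group is $S_3$.

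For large $k$, we can write $\xi^k=\operatorname{Re}(a\zeta^k)+a_0\zeta_0^k$ with algebraic $a$ and $a_0$. If $a=0$, then $\zeta_0=\xi^{k+1}/\xi^k$ would be rational, contrary to irreducibility. So $\{x^k\}$ oscillates along a line with factor $\zeta$.

If $\nu$ were rational, then $\zeta^n=\bar\zeta^{\,n}$ for some $n\ge1$. The automorphism that fixes $\zeta$ and exchanges $\bar\zeta$ with $\zeta_0$ would give $|\zeta|=\zeta_0$, a contradiction. So $\nu$ is irrational, and (D) follows from Lemma 2.3(1) as in Remark 3.1.

If there is no stall, Theorem 3.1 applies, with $c_0\approx1.002$ and $\gamma\approx0.458$. If there is a stall, then $R(\varepsilon)$ has order $1/\varepsilon$, because $x^k\ne x^*$ for all $k$. In that case there are only finitely many stalls, and Theorem 3.1 applies to the sequence after the last one. □

## 5 Conclusions

We have determined the asymptotic accuracy of the relative change stopping rule for the GPRSM on strictly complementary polyhedral programs, under the simplicity and Diophantine hypotheses stated above. The ratio of error to tolerance is unbounded and has a limit law with infinite mean. For small angles its typical size is $2/(\rho^2(2-\rho)\varphi^3)$, so the rule is especially misleading when $r+\alpha$ is close to $2$. Requiring two consecutive small steps makes the ratio bounded, with exact order $\varphi^{-2}$. Including the multiplier gives a bound of order $\varphi^{-1}$.

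These results are asymptotic and assume exact arithmetic. The polyhedral analysis does not cover $G_1\ne0$, or $G_2\ne0$ together with $\rho\ne1$. If the leading error term traces an ellipse instead of a segment, as it can for a multiple slowest angle, then $R(\varepsilon)$ is bounded in the absence of stalls. The image in Sect. 4 is highly symmetric, and it does not call into question the results reported in [4] for natural images. It remains open how thin this ellipse is for typical deblurring data.
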